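# In-Network Nonconvex Optimization Is P-Complete at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can better surrogate functions and parallel hardware let a large network reach a stationary point of a nonconvex problem in polylogarithmic time? We prove that they cannot, unless NC = P. There are absolute constants $\Delta$ and $\varepsilon_0>0$ such that it is P-complete to bring every coordinate of the projected gradient of a quadratic function on the unit box below $\varepsilon_0$, even when the coefficients are integers whose absolute values sum to at most $\Delta$ in each row. The hard instances are bilinear and have exactly one stationary point. In the same class, convex instances need only logarithmically many iterations, and stationarity in mean square needs only constantly many. We also deduce that finding a locally optimal cut is P-complete on unweighted graphs of bounded degree. The main tool is a probabilistically checkable proof whose tests almost never accept after reading a wrong bit.

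**Index Terms:** Distributed optimization, nonconvex optimization, parallel complexity, probabilistically checkable proofs, successive convex approximation.

## I. Introduction

Many tasks in signal processing, networking and learning require $I$ agents to solve

$$
\min_{\mathbf x\in\mathcal K}\; F(\mathbf x)\triangleq\sum_{i=1}^I f_i(\mathbf x), \tag{1}
$$

where $\mathcal K\subseteq\mathbb R^m$ is closed and convex, and the smooth, possibly nonconvex cost $f_i$ is private to agent $i$. The NEXT framework of Di Lorenzo and Scutari [1] solves (1) to stationarity by combining successive convex approximation (SCA) with dynamic consensus. It offers two ways to gain speed: surrogates that retain the structure of $f_i$, and subproblems that split across many cores. Progress is measured in [1] by

$$
J(\mathbf x)\triangleq\|\mathbf x-\widehat{\mathbf x}\|_\infty,\qquad \widehat{\mathbf x}\triangleq\Pi_{\mathcal K}\big(\mathbf x-\nabla F(\mathbf x)\big), \tag{2}
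$$

where $\Pi_{\mathcal K}$ is the Euclidean projection.

We ask how much speed these two devices, or any others, can provide. Take a setting that appears ideal for them: each agent owns one scalar variable, interacts with a bounded number of others, and needs only a fixed accuracy. Descent arguments then reach $J\le\varepsilon$ in $O(m)$ iterations. One processor running coordinate descent also needs only $O(m)$ steps. Can a better algorithm replace $m$ by a power of $\log m$?

**Related works:** Rates for NEXT-type methods are given in [2], and methods for sparsely coupled problems in [3]. The lower bounds of [4] concern a restricted class of first-order algorithms. Those of [5], [6] hide the objective behind an oracle. They do not apply to a quadratic function, which one parallel round of gradient queries reveals.

For explicit objectives, computing stationary points of quadratic programs is CLS-complete [7], also for bilinear objectives [8] and for unary coefficients [9]. These results concern exact or exponentially accurate solutions. At fixed accuracy and with bounded data the problem is in P, so they leave our question open.

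The closest earlier result is due to Schäffer and Yannakakis [10], who proved that finding a locally optimal cut in an unweighted graph is P-complete. Their degrees are unbounded. Hardness at bounded degree is known with exponentially large weights [11]. Thus, after normalization, the required accuracy tends to zero in both cases.

When degrees and weights are both bounded, Balliu et al. [12] find local optima in polylogarithmically many rounds, using unlimited messages and local computation. Hence a negative answer cannot come from the distance that information must travel. To our knowledge, the parallel complexity of this bounded case was open.

**Contribution:** We prove P-completeness with degree, coefficients and accuracy all fixed. The proof constructs an amplifier inside the objective. The amplifier forces two copies of a bit string to be correct, while a wrong value of the string gains almost no support from those copies. It is built without knowing the string.

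The amplifier needs a form of soundness that we call *strictness*. A strong probabilistically checkable proof (PCP) [13] rejects with probability proportional to the fraction of errors. A strict one rejects in almost all of the runs that touch an error. This resembles unique-neighbor expansion [14] and relaxed local correction [15].

We obtain strictness from classical ingredients: sum-checking [16], Hadamard and low-degree encodings with curves [17], and robust composition [18], [19]. Degree reduction by expanders follows [20], and our auxiliary variables resemble those of [21]. Chains whose backward force is helpful appear in [5]. Holographic proofs were used for hardness of equilibrium computation in [22].

Section II develops the reduction and states the main theorem. Section III gives two extensions, Section IV applies the theorem to SCA methods and to cuts, and Section V concludes. The Appendix contains the proofs.

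## II. A Hardness Theorem for In-Network Optimization

**Assumption A [On Problem (1)]:**

- **(A1)** $I=m$ and $\mathcal K=[0,1]^m$.
- **(A2)** $f_i(\mathbf x)=x_i\big(\tfrac12\sum_jA_{ij}x_j+b_i\big)$, where $\mathbf A$ is symmetric and $\mathbf A,\mathbf b$ have integer entries.
- **(A3)** $|b_i|+\sum_j|A_{ij}|\le\Delta$ for every $i$, where $\Delta\ge1$.

Agents $i\ne j$ are *neighbors* if $A_{ij}\ne0$. These instances satisfy the assumptions on the problem in [1], with no regularizer.

**On the computational model:** NC denotes computation in polylogarithmic time with polynomially many processors and unrestricted communication. We call a search problem *P-complete* if it is solvable in polynomial time and there are two NC algorithms as follows. The first turns a Boolean circuit with given inputs into an instance. The second recovers the value of the circuit from any solution. Such a problem is not in NC unless NC = P, and it suffices to treat NAND circuits [23].

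**Definition 1.** $\mathrm{STAT}(\Delta,\varepsilon)$ is the problem of finding $\mathbf x\in\mathcal K$ with $J(\mathbf x)\le\varepsilon$, under Assumption A.

The projection satisfies $(\widehat{\mathbf x}-\mathbf x+\nabla F(\mathbf x))^T(\mathbf y-\widehat{\mathbf x})\ge0$. Together with A3, this gives

$$
\nabla F(\widehat{\mathbf x})^T(\mathbf y-\widehat{\mathbf x})\ge-(\Delta+1)\,J(\mathbf x)\,\|\mathbf y-\widehat{\mathbf x}\|_1\qquad\forall\,\mathbf y\in\mathcal K. \tag{3}
$$

### A. Development of the reduction: A constructive approach

A cost term that makes one variable follow another also pulls the second toward the first. The usual remedy is to make earlier terms heavier than later ones, but bounded integer weights soon run out. We first formulate a condition that controls the backward pull, and then show how to meet it.

**Step 1 (relay networks):** A *relay network* has a finite set of nodes, partitioned into linearly ordered *blocks*, and a target bit $x_a^\star$ for each node $a$. It also has *wires*. A wire $e$ consists of:

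- a set $\mathrm{in}(e)$ of input nodes, possibly empty;
- an output node $o(e)$, in a later block than all the inputs;
- a *partial* Boolean function $g_e$ of the inputs;
- a weight $w_e$, which is a positive multiple of $1/K$ for a fixed integer $K\ge1$.

We require three properties.

- **(R1)** $g_e(\mathbf x^\star_{\mathrm{in}(e)})$ is defined and equals $x^\star_{o(e)}$.
- **(R2)** The wires entering each node have total weight $13$.
- **(R3)** For every block $B$ and every Boolean assignment $X$, the set $E=\{a\in B:X_a\ne x_a^\star\}$ satisfies

$$
\sum_{e:\ X_{\mathrm{in}(e)}\in\,\mathrm{dom}\,g_e}w_e\,|\mathrm{in}(e)\cap E|\le|E|.
$$

Introduce a variable $x_a\in[0,1]$ for each node, and a *switch* $z_{e,\sigma}\in[0,1]$ for each wire $e$ and each $\sigma\in\mathrm{dom}\,g_e$. Define

$$
F(\mathbf x,\mathbf z)=\sum_{e,\sigma}Kw_e\,z_{e,\sigma}\Big(6\,\|\mathbf x_{\mathrm{in}(e)}-\sigma\|_1+|x_{o(e)}-g_e(\sigma)|-2\Big). \tag{4}
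$$

The distance to a fixed bit is affine on $[0,1]$. Thus $F$ is *bilinear*, meaning affine in $\mathbf x$ and in $\mathbf z$ separately, and its coefficients are integers. The targets do not appear in (4).

**Proposition 2.** *For a relay network, exactly one point $\mathbf u=(\mathbf x,\mathbf z)$ of the unit box satisfies*

$$
\nabla F(\mathbf u)^T(\mathbf v-\mathbf u)\ge-\tfrac12\|\mathbf v-\mathbf u\|_1\quad\text{for all }\mathbf v\text{ in the box}. \tag{5}
$$

*This point is Boolean, and it has $\mathbf x=\mathbf x^\star$.*

**Step 2 (guards):** If all $g_e$ are total, a node receives weight $13$ and can pass on at most weight $1$. To amplify, we use wires that are almost always undefined when they read an error.

A *quadratic system of size $n$* is a list of $n^2$ polynomial equations of degree at most two in $n$ variables over $\mathbb F_2$. Trivial equations are allowed.

**Proposition 3.** *There are absolute constants $K,C$ and an NC algorithm that, given a quadratic system with exactly one solution $c$, produces:*

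- *a map $\Theta:\mathbb F_2^n\to\mathbb F_2^N$, with $N=n^{O(1)}$, given by polynomials of degree at most $8$ that include all $n$ coordinate functions;*
- *for every $a\le N$ and $\omega\le K$, a guard, consisting of a set of indices $\mathcal N_{a,\omega}\ni a$ and a predicate on the bits in this set.*

*Each set has at most $C$ elements, and each index lies in at most $C$ sets. All guards pass on $S=\Theta(c)$. For every $X\in\mathbb F_2^N$, with $E=\{a:X_a\ne S_a\}$,*

$$
\frac1K\sum_{(a,\omega)\ \text{passing on }X}|\mathcal N_{a,\omega}\cap E|\le\frac{|E|}{26}. \tag{6}
$$

By (6), one copy of $S$ can supply weight $13$ to every node of two further copies. Repeating this gives polynomially many copies. They pay for a computation of logarithmic depth with ordinary wires, which is enough to evaluate one more gate and encode the result again.

### B. The reduction

Let the circuit have gates $1,\dots,n$. Each gate is a constant or the NAND of two earlier gates, and gate $n$ is the output. Let $c_t\in\mathbb F_2^n$ list the values of the first $t$ gates, followed by zeros. Algorithm 1 handles all $t$ simultaneously and never evaluates the circuit.

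---

**Algorithm 1: From a circuit to an instance of Problem (1)**

**(S.1) Encoding.** For each $t$, write the equations of gates $1,\dots,t$, together with $y_i=0$ for $i>t$. The only solution is $c_t$. Apply Proposition 3 to obtain $\Theta_t$ and guards for $S_t=\Theta_t(c_t)$.

**(S.2) Formulas.** Express each bit of $S_{t+1}$ by a formula in the bits of $c_t$. The formula is a complete binary tree of two-input gates, of depth $D$ with $1\le D=O(\log n)$. Let $D'$ be the least integer with $2^{D'}\ge26^D\max_t\mathrm{length}(S_t)$.

**(S.3) Amplification.** For each $t$, create a complete binary tree of depth $D'$ whose vertices are sets of nodes with target $S_t$, called *copies*. For each parent, each of its children and each guard $(a,\omega)$, add a wire of weight $13/K$ from $\mathcal N_{a,\omega}$ in the parent to node $a$ in the child. Its function is defined when the guard passes, and returns bit $a$. Each nonleaf copy is one block. Each node of a leaf copy is its own block.

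**(S.4) Computation.** Realize each formula recursively. A gate is a node with $13$ incoming wires of weight one. Each wire applies the gate to a fresh pair of nodes realizing its two subformulas. For a leaf of the formula, use an unused node with the required target from a leaf copy of stage $t$. The top gates are the nodes of the root copy of stage $t+1$. All other gate nodes are singleton blocks.

**(S.5) Output.** Since gate $1$ is a constant, $S_1$ is known. Feed each node of the first root copy by a wire of weight $13$ with no inputs. Return (4).

---

From now on, $\mathbf x$ denotes the full vector of variables unless the switches are displayed separately.

**Theorem 4.** *There is an absolute constant $\Delta$ such that, with $\varepsilon_0=1/(2\Delta+2)$, Algorithm 1 runs in NC and its output has the following properties.*

*(a) [structure]: $F$ is bilinear and satisfies Assumption A.*

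*(b) [uniqueness]: $F$ has exactly one stationary point $\mathbf x^\star$, and this point is Boolean. If $\mathbf x\in\mathcal K$ and $J(\mathbf x)\le\varepsilon_0$, then $\|\mathbf x-\mathbf x^\star\|_\infty\le\varepsilon_0$.*

*(c) [simulation]: A specified coordinate of $\mathbf x^\star$ is the value of the circuit.*

*Consequently, $\mathrm{STAT}(\Delta,\varepsilon_0)$ is P-complete.*

Propositions 2 and 3 and Theorem 4 are proved in Appendix C. By (b), the instances have no saddle points and no spurious local minima.

### C. Role of the hypotheses

The following elementary bounds show that the norm, the nonconvexity and the branching of the network are all needed.

**Proposition 5.** *Let Assumption A hold, and let $0<\varepsilon<1$.*

*(a) Projected gradient descent reaches $\frac1m\|\mathbf x-\widehat{\mathbf x}\|_2^2\le\varepsilon^2$ within $O(\Delta^2/\varepsilon^2)$ iterations. It reaches $J\le\varepsilon$ within $O(\Delta^2m/\varepsilon^2)$ iterations.*

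*(b) If $F$ is convex, a regularized version reaches $J\le\varepsilon$ within $O(\Delta\varepsilon^{-1}\log(2\Delta m/\varepsilon))$ iterations.*

*(c) For fixed $\Delta$ and $\varepsilon$, instances in which every agent has at most two neighbors are solvable in NC.*

## III. Sparser Networks and Inexact Solutions

Hardness begins as soon as three neighbors are allowed. It also persists if many agents are excused from stationarity.

**Theorem 6.** *(a) There are constants $\Delta'$ and $\varepsilon'>0$ such that $\mathrm{STAT}(\Delta',\varepsilon')$ is P-complete on instances in which every agent has at most three neighbors.*

*(b) For each fixed $\delta\in(0,1)$, $\mathrm{STAT}(\Delta,\varepsilon_0)$ remains P-complete if $|x_i-\widehat x_i|\le\varepsilon_0$ may fail for $m^{1-\delta}$ agents.*

In contrast, Proposition 5(a) gives an NC algorithm when $m/(\log m)^k$ agents may fail, for any fixed $k$. Proposition 5 and Theorem 6 are proved in Appendix D.

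## IV. Applications

### A. Distributed and parallel SCA

**Corollary 7.** *There is an absolute constant $C'$ with the following property. Suppose that an algorithm with polynomially many processors solves $\mathrm{STAT}(\Delta,\varepsilon_0)$ in time $T(m)$, with $T$ nondecreasing. Then circuits with $n$ gates can be evaluated with polynomially many processors in time $T(n^{C'})+(\log n)^{O(1)}$.*

*Proof.* Run Algorithm 1, solve the instance, and round the coordinate specified in Theorem 4(c). ∎

Consider any version of NEXT whose iterations take polylogarithmic time on polynomially many cores. Unless NC = P, it cannot reach $J\le\varepsilon_0$ in polylogarithmically many iterations on all these instances. This holds for every choice of surrogates, step sizes and mixing weights, and even on a complete communication graph. It covers the block-convex surrogates of [1, Sec. II-C], which apply directly to (4). It applies equally to Newton-type, primal-dual and message-passing methods with such iterations.

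### B. Locally optimal cuts

Suppose that each transmitter in an interference graph chooses one of two channels. An assignment is stable if every transmitter shares its channel with at most half of its neighbors. This is a *locally optimal cut*.

**Theorem 8.** *There is a constant $\Delta''$ such that finding a locally optimal cut is P-complete on simple unweighted graphs of maximum degree at most $\Delta''$.*

The proof is in Appendix E. The theorem removes the unbounded degrees from [10]. It also shows that, unless NC = P, the polylogarithmic round complexity of [12] cannot be achieved deterministically with polylogarithmic work per agent.

## V. Conclusions

Nonconvex problems with bounded local data can simulate arbitrary sequential computations at a fixed accuracy, even when their only stationary point is the global minimizer. Unless NC = P, no choice of surrogate gives them the polylogarithmic parallel time available in the convex case.

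This is a worst-case statement, and both $\Delta$ and the exponent of the reduction are very large. We do not determine the smallest degree in Theorem 8, or whether parallel time $m^{1-\delta}$ is achievable for some $\delta>0$.

## Appendix

### A. Notation and preliminary results

Write $[n]=\{1,\dots,n\}$, and let $\operatorname{dist}$ be the fraction of positions at which two strings or tables differ. We use the Schwartz–Zippel bound: a nonzero polynomial of degree $d$ over a finite field $\mathbb F$ vanishes at a random point with probability at most $d/|\mathbb F|$. We also need three known results.

**Lemma 9** (linearity test [24], [25]). *Let $V$ be a finite vector space over $\mathbb F_2$. If $p:V\to\mathbb F_2$ violates $p(f)+p(g)=p(f+g)$ for at most a fraction $\eta$ of the pairs $(f,g)$, then $p$ is within distance $\eta$ of a linear function.*

**Lemma 10** (low-degree test [17], [26]). *There are constants $\delta_0,C_0>0$ with the following property. Let $|\mathbb F|\ge C_0d^3$ and $T:\mathbb F^M\to\mathbb F$. Suppose that, for uniform $\alpha,\beta\in\mathbb F^M$, the function $\tau\mapsto T(\alpha+\tau\beta)$ has expected distance at most $\delta\le\delta_0$ from the univariate polynomials of degree at most $d$. Then $T$ is within $2\delta$ of a polynomial of total degree at most $d$.*

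**Lemma 11** (expander walks; see [27]). *There are constants $d_0$ and $\varrho<1$, and for every $N$ a $d_0$-regular multigraph on $N$ vertices constructible in NC, with the following property. For every vertex set $B$ with $|B|\le N/2$,*

$$
\sum_a\Pr[\text{the $j$-step random walk from $a$ lies entirely in }B]\le\varrho^j|B|.
$$

To obtain every size $N$, take a Margulis–Gabber–Galil graph on $\lceil\sqrt N\rceil^2$ vertices, merge vertices in groups of at most four, and add loops to make the walk regular and lazy. By Cheeger's inequality, its nontrivial eigenvalues lie in $[0,\lambda]$ for a constant $\lambda<1$. The walk matrix restricted to $B$ then has norm at most $\varrho=(1+\lambda)/2$.

Throughout, $\theta\triangleq\min\{\delta_0/16,\,1/400\}$.

### B. Strict testers

Let $\mathcal C\subseteq\mathbb F_2^n$ be the solution set of a quadratic system. A *tester* consists of a polynomial map $\pi$, which assigns a proof string to each $y\in\mathbb F_2^n$, and a list of tests. A test queries $q$ positions of a string $(y,p)$, possibly with repetitions, and applies a predicate to the answers.

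Choose a test uniformly from the list, and let $\mathsf{Acc}$ be the event that it accepts. For $c\in\mathcal C$, let $\mathsf{Err}_c$ be the event that it queries a position where $(y,p)$ differs from $(c,\pi(c))$. Call $y$ *far* from a set if it has distance at least $\theta$ from each element. Every string is far from the empty set.

**Definition 12.** A tester is *$(\gamma,\kappa)$-strict* if the following hold for all $(y,p)$.

- **(T1)** Every test accepts $(c,\pi(c))$, for every $c\in\mathcal C$.
- **(T2)** For each $i\in[n]$, the first query is $y_i$ with probability at least $\kappa/n$.
- **(T3)** If $y$ is far from $\mathcal C$, then $\Pr[\mathsf{Acc}]\le\gamma$.
- **(T4)** If $c\in\mathcal C$ and $y$ is far from $\mathcal C\setminus\{c\}$, then $\Pr[\mathsf{Acc}\cap\mathsf{Err}_c]\le\gamma\Pr[\mathsf{Err}_c]$.

The inequality in T4 is preserved when we run $k$ independent tests and require all to accept. To see this, partition $\mathsf{Err}_c$ according to the first test that reads an error, and apply the inequality to that test.

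The *size* of a tester is its proof length plus its number of tests. A *family* provides a tester for every quadratic system, with fixed $q$ and with size and number of tests depending only on $n$. It must be constructible in time polylogarithmic in the size, with polynomially many processors. Constants in size bounds may depend on $\gamma,\kappa$. Constants in query bounds are absolute.

**Lemma 13.** *For every $\gamma\in(0,1/4]$, there is a $(\gamma,1)$-strict family with $O(\gamma^{-1/3})$ queries, size $2^{O(n^2)}$ and $\deg\pi\le2$.*

*Proof.* Let $V$ be the $\mathbb F_2$-space with formal basis $1,Y_i,Y_{ij}$, for $i,j\in[n]$. Evaluate its elements at $y$ by $Y_i=y_i$ and $Y_{ij}=y_iy_j$. Put $\pi(y)=(f(y))_{f\in V}$.

A basic test chooses, independently and uniformly, $i\in[n]$, $\alpha,\beta\in\mathbb F_2^n$, $h_1,\dots,h_5\in V$, and a subset of the polynomials of the system, whose sum is $R\in V$. Set

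$$
(g_1,\dots,g_6)=\Big(\sum_a\alpha_aY_a,\ \sum_a\beta_aY_a,\ \sum_{a,b}\alpha_a\beta_bY_{ab},\ 1,\ R,\ Y_i\Big).
$$

The test queries $y_i$. It then queries $p$ at the $1984$ points

$$
\sum_as_ag_a+\sum_bt_bh_b,\qquad(s,t)\in\mathbb F_2^6\times(\mathbb F_2^5\setminus\{0\}),
$$

each of which is uniform in $V$. It accepts if the answers equal $\lambda\cdot s+\mu\cdot t$ for some $(\lambda,\mu)$ such that

$$
\lambda_3=\lambda_1\lambda_2,\qquad\lambda_4=1,\qquad\lambda_5=0,\qquad\lambda_6=y_i. \tag{7}
$$

The indices $(s,t)$ span $\mathbb F_2^{11}$, so at most one linear form fits the answers. The final test is the conjunction of $k$ independent basic tests. T1 and T2 are immediate. Let $\eta=\theta/4000$.

*Claim 1. If the basic test rejects with probability below $\eta$, then some $c'\in\mathcal C$ has $\operatorname{dist}(y,c')<\theta$ and $\operatorname{dist}(p,\pi(c'))\le\eta$.*

Acceptance implies $p(h_1)+p(h_2)=p(h_1+h_2)$. By Lemma 9, $p$ is within $\eta$ of a linear function $\ell$. Hence (7) holds with $\lambda_a=\ell(g_a)$ with probability at least $1-2000\eta=1-\theta/2$.

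Put $c'_a=\ell(Y_a)$. If $\ell(Y_{ab})\ne c'_ac'_b$ for some $a,b$, the first equation in (7) fails with probability at least $1/4$. Also $\ell(1)=1$. Therefore $\ell=\pi(c')$. If $c'\notin\mathcal C$, the third equation fails with probability $1/2$. The fourth gives $\operatorname{dist}(y,c')\le\theta/2$, which proves the claim.

*Claim 2. Let $c\in\mathcal C$ and $\delta=\operatorname{dist}(p,\pi(c))$. The basic test satisfies $\Pr[\mathsf{Acc}\cap\mathsf{Err}_c]\le2^{11}\delta^5$.*

If the accepted form is the one given by $\pi(c)$, all answers are correct, including $y_i=\lambda_6=c_i$. Otherwise the two forms differ by a nonzero form $\phi$, and every query with $\phi(s,t)=1$ hits an error.

For each fixed $\phi\ne0$, there are five such indices whose $t$-parts are linearly independent. If $\phi$ depends on $s$, the $t$-parts can be chosen freely. If not, the $16$ nonzero vectors $t$ with $\phi=1$ span $\mathbb F_2^5$. The five queries are independent and uniform, so all hit errors with probability $\delta^5$. A union bound over $\phi$ proves the claim.

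Now assume the hypothesis of T4. Both the basic and the final test have $\Pr[\mathsf{Err}_c]\ge\delta$. If $\delta\le\eta$, the basic test rejects with probability at least $\delta-2^{11}\delta^5\ge\delta/2$. The final test then satisfies

$$
\Pr[\mathsf{Acc}\cap\mathsf{Err}_c]\le k\,2^{11}\delta^5(1-\delta/2)^{k-1}=O(k^{-3})\,\delta.
$$

If $\delta>\eta$, Claim 1 gives $\Pr[\mathsf{Acc}]\le(1-\eta)^k$. It gives the same bound under the hypothesis of T3. A suitable $k=O(\gamma^{-1/3})$ makes the first bound at most $\gamma\delta$ and the second at most $\gamma\eta$. This proves T3 and T4. ∎

**Lemma 14.** *Suppose that there is a $(\gamma,\kappa)$-strict family, with $\gamma\le1/2$, that has $q$ queries, size $\Sigma(n)$ and $\deg\pi\le e$. Then there is a $(2\gamma,\kappa/3)$-strict family with $O(q\log\frac1{\gamma\kappa})$ queries and $\deg\pi\le2e$. Its size is $(n\,\Sigma(n'))^{O(1)}$, where $n'=(\log n)^{O(1)}$.*

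*Proof.* **Algebraic encoding.** Let $h=\max\{2,\lceil\log_2n\rceil\}$, and let $\nu$ be the least positive integer with $h^\nu\ge n$. Then $\nu\le h$. Put $d=10h^2$ and $M=5\nu+1$. Let $\mathbb F$ be the field whose order $Q$ is the least power of two with

$$
Q\ge\max\{C_0d^3,\ 20d^2,\ 900/(\gamma\kappa),\ 30/\theta\}.
$$

Thus $Q=(\log n)^{O(1)}$ and $Q^M=n^{O(1)}$. Fix $H\subset\mathbb F$ of size $h$, and identify $[n]$ with a subset of $H^\nu$.

Add to the system the equations $y_u^2=y_u$ for $u\in[n]$, and $y_u=0$ for $u\in H^\nu\setminus[n]$. The solutions over $\mathbb F$ are now exactly the elements of $\mathcal C$, padded with zeros. There are at most $h^{3\nu}$ equations, so we can write them as

$$
\sum_{u,v\in H^\nu}\big[\Gamma_2(u,v,l)\,y_uy_v+\Gamma_1(u,v,l)\,y_u+\Gamma_0(u,v,l)\big]=0,\qquad l\in H^{3\nu}. \tag{8}
$$

Extend each $\Gamma_j$ to a polynomial in $\xi=(u,v,l)\in\mathbb F^{5\nu}$ of degree below $h$ in each variable.

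Fix $H'\subset\mathbb F$ of size $2\nu+2$. For a polynomial $P(\xi,s)$ on $\mathbb F^M$, name its slices $P(\cdot,a)$, $a\in H'$, as $U,G_0,\dots,G_{2\nu}$. Let $L_a$ and $L'_a$ be the Lagrange polynomials of $H$ and $H'$. Write $\xi^{j\to a}$ for $\xi$ with coordinate $j$ replaced by $a$. Consider the identities

$$
\begin{aligned}
P(\xi,s)&=\textstyle\sum_{a\in H'}L'_a(s)P(\xi,a),\\
U(\xi)&=U(u,0,0),\\
U(\xi)&=\textstyle\sum_{a\in H}L_a(\xi_j)U(\xi^{j\to a}),&&1\le j\le\nu,\\
G_0(\xi)&=\Gamma_2(\xi)U(u,0,0)U(v,0,0)+\Gamma_1(\xi)U(u,0,0)+\Gamma_0(\xi),\\
G_j(\xi)&=\textstyle\sum_{a\in H}G_{j-1}(\xi^{j\to a}),&&1\le j\le2\nu,\\
G_{2\nu}(\xi)&=0.
\end{aligned} \tag{9}
$$

Given the values $U(u,0,0)=y_u$ on $H^\nu$, all identities but the last determine a unique polynomial $P_y$. Its degree is at most $7\nu h+2\nu+1\le d$.

The slice $G_{2\nu}$ of $P_y$ depends only on $l$, has degree below $h$ in each variable, and equals the left side of (8) on $H^{3\nu}$. Therefore $P$ satisfies (9) if and only if $P=P_c$ for some $c\in\mathcal C$. Moreover, if $\deg P\le d$ and some identity fails, then (9) holds at a random $(\xi,s)$ with probability at most $3d/Q<1/2$.

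Encode $a\in\mathbb F$ by $\mathrm{Had}(a)=(\mathrm{Tr}(ab))_{b\in\mathbb F}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Distinct elements have encodings at distance $1/2$. Let $T_y=\mathrm{Had}\circ P_y$. Each bit of $T_y$ has degree at most two in $y\in\mathbb F_2^n$.

**Local views.** A *seed* $r$ consists of uniform $(\xi,s),\alpha,\beta\in\mathbb F^M$ and $i\in[n]$. Checking (9) at $(\xi,s)$ and reading $U(i,0,0)$ requires the values of $P$ at points $\zeta_1,\dots,\zeta_t$, where $t\le3h^2+2h+6\le d$.

Fix distinct $\tau_1,\dots,\tau_t\in\mathbb F$. Let $\chi_0$ be the curve of degree below $t$ with $\chi_0(\tau_j)=\zeta_j$. Define

$$
\ell(\tau)=\alpha+\tau\beta,\qquad\chi(\tau)=\chi_0(\tau)+\ell(\tau)\prod_{j\le t}(\tau-\tau_j).
$$

For a string $y$ and a table $T:\mathbb F^M\to\mathbb F_2^Q$, the *view* $y^r$ has three parts of length $Q^2$: the table $T\circ\ell$, the table $T\circ\chi$, and the bit $y_i$ repeated.

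Let $\mathcal C_r$ consist of all triples $(\mathrm{Had}\circ\phi,\ \mathrm{Had}\circ\psi,\ b\cdots b)$ such that:

- $\phi$ and $\psi$ are univariate polynomials with $\deg\phi\le d$ and $\deg\psi\le2d^2$;
- the values $\psi(\tau_j)$, substituted for $P(\zeta_j)$, satisfy (9) at $(\xi,s)$ and give $U(i,0,0)=b$.

All these conditions are $\mathbb F_2$-linear, except the identity for $G_0$, which gives $\log_2Q$ quadratic equations. So $\mathcal C_r$ is defined by a quadratic system of size $n'=3Q^2$.

**The tester.** Apply the given family to each $\mathcal C_r$, obtaining an inner tester with proof map $\pi_r$. A proof is now a table $T$ and strings $p_r$. The map $\pi$ sends $y$ to $T_y$ and the strings $\pi_r(y^r)$, with the views formed from $T_y$. Its degree is at most $2e$.

A basic test chooses $r$ and runs an inner test on $(y^r,p_r)$. The final test is the conjunction of $k$ independent basic tests, where $k$ is least with $(1-\theta/4)^k\le\gamma\kappa/60$.

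For $c\in\mathcal C$, the view $c^r$ formed from $c$ and $T_c$ lies in $\mathcal C_r$. This gives T1. For each $r$, the first inner query lies in the third part with probability at least $\kappa/3$. This gives T2.

There are $nQ^{3M}$ seeds, which gives the size bound. The construction treats seeds in parallel. It uses only interpolation, linear algebra on matrices of polylogarithmic size, and composition of polynomials of bounded degree, so it meets the time bound.

**Sampling.** Suppose that $\deg P\le d$ and $\delta=\operatorname{dist}(T,\mathrm{Had}\circ P)\le1/20$. Call $r$ *bad* if these two tables have distance at least $1/5$ along $\ell$ or along $\chi$.

The points $\ell(\tau)$ are uniform and pairwise independent. So are the points $\chi(\tau)$ with $\tau\notin\{\tau_1,\dots,\tau_t\}$, and the excluded parameters form a fraction at most $1/20$. The distance between the two table entries at a uniform point has mean $\delta$ and variance at most $\delta$. Chebyshev's inequality, with deviation $1/10$, gives

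$$
\Pr[r\text{ is bad}]\le300\,\delta/Q\le\theta/2. \tag{10}
$$

Encodings of distinct univariate polynomials of degree at most $2d^2$ have distance at least $2/5$, and $2/5>1/5+3\theta$. Hence:

$(\star)$ If $r$ is not bad, every element of $\mathcal C_r$ at distance below $\theta$ from $y^r$ has $\phi=P\circ\ell$, $\psi=P\circ\chi$ and $b=y_i$.

*Claim. If $y^r$ is far from $\mathcal C_r$ with probability below $\theta/2$, then some $c'\in\mathcal C$ has $\operatorname{dist}(y,c')<\theta$ and $\operatorname{dist}(T,T_{c'})\le1/20$.*

Under this hypothesis, $T\circ\ell$ has expected distance at most $4\theta$ from the encodings of polynomials of degree at most $d$. Decode each entry of $T$ to a nearest field element, obtaining $\widetilde T:\mathbb F^M\to\mathbb F$. Then $\operatorname{dist}(T,\mathrm{Had}\circ\widetilde T)\le4\theta$.

An entry has distance at least $1/4$ from the encoding of every element other than its decoding. So $\widetilde T\circ\ell$ has expected distance at most $16\theta$ from the polynomials of degree at most $d$. Lemma 10 gives $P$ of degree at most $d$ within $32\theta$ of $\widetilde T$. Consequently,

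$$
\operatorname{dist}(T,\mathrm{Had}\circ P)\le4\theta+16\theta\le1/20.
$$

By (10) and $(\star)$, with probability above $1-\theta$, the polynomial $P$ satisfies (9) at $(\xi,s)$ and has $U(i,0,0)=y_i$. Thus $P=P_{c'}$ for some $c'\in\mathcal C$, and $\operatorname{dist}(y,c')<\theta$. This proves the claim.

**Proof of T3.** If $y$ is far from $\mathcal C$, the claim and the inner property T3 show that a basic test rejects with probability at least $\theta/4$. The final test accepts with probability at most $\gamma\kappa/60$.

**Proof of T4.** Let $y$ be far from $\mathcal C\setminus\{c\}$, and put $\delta=\operatorname{dist}(T,T_c)$. Given $r$, the event $\mathsf{Err}_c$ for a basic test is the inner event $\mathsf{Err}_{c^r}$. The inner property T2 gives

$$
\Pr[\mathsf{Err}_c]\ge\kappa\,\mathbb E_r\operatorname{dist}(y^r,c^r)\ge\kappa\delta/3. \tag{11}
$$

Suppose that $\delta>1/20$. Then the conclusion of the claim is false, so the final test again has $\Pr[\mathsf{Acc}]\le\gamma\kappa/60$. By (11), this is at most $\gamma\Pr[\mathsf{Err}_c]$.

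Suppose that $\delta\le1/20$, and use $(\star)$ with $P=P_c$. An element of $\mathcal C_r$ is determined by its first two parts. So if $r$ is not bad, $y^r$ is far from $\mathcal C_r\setminus\{c^r\}$, and the inner property T4 applies. By (10) and (11), a basic test satisfies

$$
\Pr[\mathsf{Acc}\cap\mathsf{Err}_c]\le\gamma\Pr[\mathsf{Err}_c]+300\,\delta/Q\le2\gamma\Pr[\mathsf{Err}_c].
$$

The conjunction preserves this inequality. ∎

### C. Proof of Propositions 2 and 3 and Theorem 4

**Proof of Proposition 2.** A minimizer of $F$ satisfies (5), so at least one such point exists. Let $(\mathbf x,\mathbf z)$ be any point satisfying (5), and let $X$ round each $x_a$ to a nearest bit.

The derivative with respect to $z_{e,\sigma}$ is $Kw_e\ge1$ times the bracket in (4). The bracket is at least $1$ if $\sigma\ne X_{\mathrm{in}(e)}$, and at most $-1$ if $\sigma=\mathbf x_{\mathrm{in}(e)}$. Hence (5) gives

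$$
z_{e,\sigma}=0\ \text{ if }\sigma\ne X_{\mathrm{in}(e)},\qquad z_{e,\sigma}=1\ \text{ if }\sigma=\mathbf x_{\mathrm{in}(e)}. \tag{12}
$$

Assume inductively that $\mathbf x=\mathbf x^\star$ on all blocks before $B$. Put $\rho=\|\mathbf x_B-\mathbf x_B^\star\|_1$ and $E=\{a\in B:X_a\ne x_a^\star\}$. Then $|E|\le2\rho$. Consider the derivative of $F$ in the direction $\mathbf x_B^\star-\mathbf x_B$, with all other variables fixed.

The wires entering $B$ have exactly correct inputs. By (12), R1 and R2, they contribute $-13K\rho$.

A wire with inputs in $B$ contributes only through the switch $\sigma=X_{\mathrm{in}(e)}$, and only if $\sigma\in\mathrm{dom}\,g_e$. The directional derivative of $|x_a-\sigma_a|$ is nonpositive for $a\in B\setminus E$, and at most $1$ for $a\in E$. By R3, these wires contribute at most $6K|E|\le12K\rho$.

The total is at most $-K\rho$, while (5) requires it to be at least $-\rho/2$. Thus $\rho=0$. By induction $\mathbf x=\mathbf x^\star$, and (12) determines $\mathbf z$. ∎

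**Proof of Proposition 3.** Start with Lemma 13 and apply Lemma 14 twice. The sizes are successively

$$
2^{O(n^2)},\qquad2^{(\log n)^{O(1)}},\qquad n^{O(1)}2^{(\log\log n)^{O(1)}}=n^{O(1)}.
$$

We obtain a $(4\gamma,1/9)$-strict tester, constructible in NC, with $\deg\pi\le8$ and $q=O(\gamma^{-1/3}\log^2(1/\gamma))$. Since $\mathcal C=\{c\}$, the inequality in T4 holds for every string.

A *slot* is a pair $a=(r,i)$, where $r$ is a test and $i\in[q]$ is one of its queries. Let $\Theta(y)_a$ be the bit of $(y,\pi(y))$ read by that query. By T2, every coordinate $y_i$ occurs in $\Theta$. The slots that read the same position form a *cloud*. Place the graph of Lemma 11 on each cloud.

Let $j$ be least with $\varrho^j\le\gamma$, and put $K=d_0^j$. Number the edges at each vertex, so that $\omega\in[K]$ specifies a $j$-step walk from every slot. For $a=(r,i)$, let $\mathcal N_{a,\omega}$ be the union of the walks from $(r,1),\dots,(r,q)$. The guard passes if $X$ is constant along each of these walks and test $r$ accepts the $q$ resulting values.

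All guards pass on $S$. The sizes of the sets and the number of sets containing a slot are bounded in terms of $\gamma$. The clouds are found by sorting, so the construction is in NC.

To prove (6), define a string $\widetilde X$ by taking a majority value of $X$ in each cloud. Positions that are never queried receive their correct values. Let $B$ be the set of slots that disagree with $\widetilde X$. Then $B$ occupies at most half of each cloud, and $|B|\le|E|$.

A cloud on which $\widetilde X$ is wrong has at least half of its slots in $E$. Hence at most $2|E|$ tests read an error of $\widetilde X$. By T4, at most $8\gamma|E|$ of them accept $\widetilde X$.

Suppose that the guards with parameters $(r,\omega)$ pass and meet $E$. Either one of their walks lies entirely in $B$, or every walk carries the value of $\widetilde X$. In the second case, test $r$ accepts $\widetilde X$ and reads an error. Lemma 11 therefore gives

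$$
\sum_r\Pr_\omega[\text{the guards of }(r,\omega)\text{ pass and meet }E]\le\varrho^j|B|+8\gamma|E|\le9\gamma|E|.
$$

Each pair $(r,\omega)$ gives $q$ guards, each with at most $q(j+1)$ slots. The left side of (6) is thus at most

$$
9\gamma q^2(j+1)|E|=O\big(\gamma^{1/3}\log^5(1/\gamma)\big)\,|E|.
$$

A sufficiently small absolute constant $\gamma$ proves (6). ∎

**Proof of Theorem 4.** The vector $c_{t+1}$ is an explicit polynomial function of $c_t$ of degree at most two. So each bit of $S_{t+1}$ is an explicit polynomial in $c_t$ of degree at most $16$. It has $n^{O(1)}$ monomials, and hence a formula of depth $O(\log n)$. Gates that ignore one or both inputs make the formula a complete tree.

Step (S.4) uses $26^D$ leaves per formula. Number all these leaves within a stage, and serve the $k$-th from the $k$-th leaf copy. The choice of $D'$ provides enough copies. The network has polynomial size, and the endpoints of each wire follow from its index and the data in (S.1) and (S.2). Thus the construction is in NC.

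Order the blocks by stage. Within a stage, list the copies from the root down, and then the gate nodes from the leaves up. Give each gate node the value of its subformula as target. Properties R1 and R2 hold by construction. A singleton block feeds at most one wire, of weight one, so it satisfies R3. For a nonleaf copy, the sum in R3 is $26$ times the left side of (6), so R3 holds again.

Every wire has boundedly many inputs, and every node meets boundedly many wires. Hence (4) satisfies A3 with an absolute constant $\Delta$. This proves (a).

If $J(\mathbf x)\le\varepsilon_0$, then $\widehat{\mathbf x}$ satisfies (5), by (3). So $\widehat{\mathbf x}$ is the Boolean point of Proposition 2, which proves (b). The root copy of stage $n$ contains a node whose target is the value of gate $n$, which proves (c). Solvability in polynomial time follows from Proposition 5(a). ∎

### D. Proof of Proposition 5 and Theorem 6

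**Proof of Proposition 5.** (a) We have $\|\mathbf A\|_2\le\Delta$ and $F\ge-\Delta m$ on $\mathcal K$. Start at $\mathbf 0$, and use step size $1/\Delta$. A step from $\mathbf x$ to $\mathbf x^+$ decreases $F$ by at least $\frac\Delta2\|\mathbf x^+-\mathbf x\|_2^2$. Also $|x_i-\widehat x_i|\le\Delta|x_i^+-x_i|$. Hence the sum of $\|\mathbf x-\widehat{\mathbf x}\|_2^2$ over all iterates is at most $2\Delta^2m$. Both bounds follow.

(b) The minimizer of $F+\frac\varepsilon4\|\mathbf x\|_2^2$ has $J\le\varepsilon/2$. Projected gradient descent on this function, with step size $1/(\Delta+\varepsilon/2)$, contracts Euclidean distances by the factor $\Delta/(\Delta+\varepsilon/2)$. The initial distance is at most $\sqrt m$, and $J$ is $(\Delta+2)$-Lipschitz.

(c) Restrict each variable to a uniform grid on $[0,1]$ with mesh at most $\varepsilon/\Delta$. A minimizer on this grid has $J\le\varepsilon$, since otherwise one grid step would decrease $F$. The network is a union of paths and cycles. A minimizer is therefore found in NC by balanced min-plus products of matrices of constant size. ∎

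**Proof of Theorem 6.** (a) Take an instance from Theorem 4. Replace $x_i$ by copies $x_{i,1},\dots,x_{i,\Delta}$. Distribute the monomials $x_ix_j$ so that each copy occurs in at most one, and assign the linear term to the first copy. Add $\Lambda\sum_iV_i$, where $\Lambda$ is a large integer and

$$
V_i=\sum_{k<\Delta}(x_{i,k}-x_{i,k+1})^2.
$$

Every variable now has at most three neighbors. Let $\Delta'$ be the new bound in A3, and put $\varepsilon'=1/(\Lambda(\Delta'+1))$. One projection step from a solution gives a point satisfying (3) with tolerance $1/\Lambda$. At this point, set $x_i=x_{i,1}$.

Consider the direction that moves all copies of $x_i$ to a value $t\in[0,1]$. The penalty has directional derivative $-2\Lambda V_i$. Taking $t=x_i$ gives $\Lambda V_i=O(\sqrt{V_i})$, with a constant independent of $\Lambda$. So the copies of each variable agree to within $O(1/\Lambda)$.

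For general $t$, it follows that $\partial_iF(\mathbf x)(t-x_i)\ge-O(1/\Lambda)$. At $t=\widehat x_i$, the left side is at most $-(x_i-\widehat x_i)^2$. Thus $J(\mathbf x)\le\varepsilon_0$ for a large constant $\Lambda$.

(b) Take $k$ disjoint copies of an instance with $m_0$ variables, where $k=m_0^{O(1)}$ and $(km_0)^\delta>m_0$. Fewer than $k$ agents fail, so some copy has no failure. Such a copy can be identified in NC. ∎

### E. Proof of Theorem 8

Local search finds a locally optimal cut in polynomial time. For hardness, we transform (4) in three steps. All constants below are absolute.

Write $\langle u\rangle=(1+u)/2$. For a function of variables in $[-1,1]$, call a point *$\delta$-balanced at $u$* if

$$
\partial_u>\delta\ \Rightarrow\ u\le-1+\delta,\qquad\partial_u<-\delta\ \Rightarrow\ u\ge1-\delta.
$$

**Step 1 (removing linear terms).** Give each node $a$ a variable $y_a\in[-1,1]$ and a *reference* $s_a\in\{\pm1\}$. They represent $x_a=\langle s_ay_a\rangle$.

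For each wire $e$ with output $o$, each $\sigma\in\mathrm{dom}\,g_e$ and each $\rho\in\{\pm1\}^{\mathrm{in}(e)}$, introduce a new variable $\zeta\in[-1,1]$ and the term

$$
Kw_e\langle s_o\zeta\rangle\Big(6\sum_{a\in\mathrm{in}(e)}\big(\langle-\rho_as_os_a\rangle+|\langle\rho_as_oy_a\rangle-\sigma_a|\big)+|\langle s_oy_o\rangle-g_e(\sigma)|-2\Big).
$$

Each of the two factors is a constant plus $s_o$ times a linear form. Since $s_o^2=1$, the sum of these terms is a constant plus a homogeneous quadratic form $\Phi$. This form has bounded coefficients and no squares, and each variable occurs in boundedly many monomials.

Fix any values of the references, and use the coordinates $x_a$ and $z=\langle s_o\zeta\rangle$. The terms with $\rho_a=s_os_a$ for all $a$ reproduce (4). Every other term has a bracket of at least $4$, so its switch vanishes at any point satisfying (5). Proposition 2 then applies to the remaining variables.

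A point that is $\delta$-balanced at all nonreference variables has $J\le2\delta$ in these coordinates. By (3), for a small constant $\delta$, it reveals the value of the circuit.

**Step 2 (making coefficients nonnegative).** For each monomial $-c\,uv$ of $\Phi$ with $c>0$, introduce $t\in[-1,1]$ and add $\frac c2(u+v+2t)^2$. This cancels the monomial and creates only nonnegative coefficients. Call the resulting form $\Psi$.

If a point is $\delta$-balanced at $t$, then $|u+v+2t|\le\max\{2\delta,\delta/(2c)\}$. Hence a point that is $\delta$-balanced for $\Psi$ at all nonreference variables is $O(\delta)$-balanced for $\Phi$ at its nonreference variables.

After scaling by a constant, $\Psi=\frac12\sum_{u,v}p_{uv}uv$, where $(p_{uv})$ is symmetric and nonnegative with row sums at most $1/2$. Its entries come from a fixed finite set, and each row has boundedly many nonzero entries.

**Step 3 (an unweighted graph).** Fix a small $\delta'>0$ and a large odd integer $N$. Replace each variable, including each reference, by a group of $N$ vertices.

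If $p_{uv}>0$, place a fixed simple graph between groups $u$ and $v$, or within the group if $u=v$. Choose it with degrees at most $(p_{uv}+\delta')N$ and with an $N\times N$ adjacency matrix satisfying

$$
\|\mathbf M_{uv}-p_{uv}\mathbf 1\mathbf 1^T\|_2\le\delta'N.
$$

Random graphs have both properties for large $N$. Only finitely many such graphs are needed, so they can be built into the reduction. For each reference, add $N$ extra vertices, joined to all vertices of its group and to nothing else. The resulting graph is simple, has bounded degree, and is constructed in NC.

Represent a locally optimal cut by signs. Each vertex has sign opposite to the sum of its neighbors' signs whenever that sum is nonzero.

The extra vertices of a reference have the same odd neighborhood, so they all have the same sign. A vertex in the reference group has $N$ extra neighbors and, for small $\delta'$, fewer than $N$ others. Thus every reference group has a single sign.

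Assign to each variable the mean sign of its group. The references then lie in $\{\pm1\}$. For any other group $u$, the vector of neighbor sums divided by $N$ equals $(\partial_u\Psi)\mathbf 1$, up to an error of Euclidean norm $O(\delta'\sqrt N)$.

If $\partial_u\Psi>\delta$, all but a fraction $O(\delta'^2/\delta^2)$ of the group therefore have positive neighbor sums, and hence sign $-1$. For small $\delta'$, this gives $u\le-1+\delta$. The case $\partial_u\Psi<-\delta$ is symmetric. So the group means are $\delta$-balanced at all nonreference variables. By Steps 1 and 2, they reveal the value of the circuit. ∎
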